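# Nearly sharp inner iteration bounds for a two-parameter kernel function for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhadid and Merahi proposed a kernel function whose barrier term is a convex combination, with weights $\beta$ and $1-\beta$, of a logarithm and a power barrier of degree $q$. Their analysis allows $O(q^{3/2}(1-\beta)^{-2})$ inner iterations after a small update. We determine how far this number can be reduced by choosing the step sizes, provided that the proximity function never increases. For large $q$, dimension $n\ge q^2$ and every $\beta\in[0,1)$, the worst-case answer is
$$1+\min\Big\{q^{1/3},\ \big(q/\log\tfrac1{1-\beta}\big)^{1/2}\Big\},$$
up to powers of $\log q$. The upper bound lowers the total small-update complexity from $O(q^2\sqrt n\log\frac n\epsilon)$ to $O(q^{1/3}(\log q)^2\sqrt n\log\frac n\epsilon)$. The lower bound concerns one update from a worst point of the neighborhood. For one large update with threshold $n$ and $q\ge n^3$, we show that $\beta=0$ can require $\lfloor n/2\rfloor$ steps, whereas $O(n^{3/4})$ always suffice for $\beta=1-2^{-q}$.

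*2020 Mathematics Subject Classification.* 90C33, 90C51, 90C60.

*Keywords.* Linear complementarity, kernel function, interior point methods, step size, lower bound.

## 1. Introduction

A kernel-based interior point method (IPM) for the linear complementarity problem (LCP) alternates between reducing a barrier parameter and taking damped steps that restore proximity to the central path. The number of reductions is known in advance. The kernel function and the step sizes therefore enter the complexity only through the number of inner iterations per reduction.

In 2001, Peng et al. [8] used a power barrier of degree $q$ to improve the complexity of large-update methods. In 2004, Bai et al. [1] developed a general analysis of kernel functions based on a default step size. In 2018, Bouaafia et al. [3] averaged the power barrier with the logarithmic one. In 2024, Benhadid and Merahi [2] treated the monotone LCP with the whole family
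$$\psi(t)=\frac{t^2-1}{2}-\beta\log t+(1-\beta)\frac{t^{1-q}-1}{q-1},\qquad q>1. \tag{1}$$
They obtained the bounds $O(qn^{\frac{q+1}{2q}}\log\frac n\epsilon)$ for large updates and $O(q^2\sqrt n\log\frac n\epsilon)$ for small updates. More precisely, their Lemma 6.1 gives $O(q^{3/2}(1-\beta)^{-2})$ inner iterations per small update. Since their default step shrinks as $\beta\to1$, they recommend taking $\beta$ close to $0$. We know of no published small-update bound for these kernels, with fixed $\beta<1$, that is sublinear in $q$.

Our aim is to find out how much of this dependence on $q$ and $\beta$ is forced by the search direction. We keep the direction, the neighborhood and the update of [2], and we optimize the step sizes. For a small update with $n\ge q^2$, the worst-case exponent of $q$ turns out to be $1/3$. Up to logarithms, $\beta$ has no influence until $1-\beta$ falls below $\exp(-q^{1/3})$. Beyond that point, *larger* values of $\beta$ are better.

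The closest earlier lower bounds concern the dimension rather than the kernel. Todd and Ye [10] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Deza et al. [4] and Mut and Terlaky [7] came close to $\sqrt n$ for path-following methods.

Our examples borrow the use of many identical variables from [4]. The idea of presenting a new obstacle at every step goes back to Powell's example for Karmarkar's method [9]. Our step size rules deliberately enlarge a few troublesome complementarity products. This is related to Gondzio's centrality correctors [5] and to Mądry's boosting [6], which modify the direction or the problem. Here only the step size is used.

Section 2 recalls the algorithm and states the results. Sections 3 and 4 collect properties of the kernel function and of a single step. The step size rules are analyzed in Section 5, and the upper bounds follow in Section 6. Section 7 contains the examples that prove the lower bounds, and Section 8 concludes.

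We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $[t]_+=\max\{t,0\}$. Products and scalar functions act on vectors componentwise. A superscript $+$ refers to the next iterate. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,q,\beta$ or the instance, and $q$ is always larger than a suitable constant.

## 2. Preliminaries

Let $b\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric. The monotone LCP asks for $x,s\ge0$ with $s=Mx+b$ and $xs=0$. For a strictly feasible pair and $\mu>0$, put
$$v=\sqrt{xs/\mu},\qquad \Phi(v)=\sum_{i=1}^n\psi(v_i).$$
The search direction solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\,\psi'(v). \tag{2}$$

```
Input: τ ≥ 1, θ ∈ (0,1), ε > 0, μ = 1,
       a strictly feasible (x,s) with Φ(v) ≤ τ.
while nμ ≥ ε do                              (outer iteration)
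    μ := (1-θ)μ
    while Φ(v) > τ do                        (inner iteration)
        solve (2) and choose a step size α
        (x,s) := (x,s) + α(Δx,Δs)
```
*Fig. 1. The primal-dual algorithm.*

Within one outer iteration, $\tilde v$ denotes the scaled vector before the update, so $\Phi(\tilde v)\le\tau$. The inner iterates are $v^0=\tilde v/\sqrt{1-\theta},\ v^1,v^2,\dots$

A step with $\alpha>0$ is **admissible** if it keeps $x,s$ positive and does not increase $\Phi$. Default steps, exact line search and Armijo backtracking are all admissible. For a given problem and starting point, consider the least number of admissible steps that completes the outer iteration. Let $K(n,q,\beta)$ be the supremum of this number over all monotone LCPs of dimension $n$ and all starting points with $\Phi(\tilde v)\le\tau$.

Throughout, $\beta\in[0,1)$ and
$$\eta=1-\beta,\qquad L=\log(1/\eta),\qquad \Gamma=1+\min\{q^{1/3},\sqrt{q/L}\},$$
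with $q/0=\infty$.

**Theorem 2.1 (small updates).** *Fix $\tau\ge1$ and $\vartheta>0$, and let $\theta=\vartheta/\sqrt n$. There are $c,C,q_0>0$, depending only on $\tau$ and $\vartheta$, such that for all $q\ge q_0$, $n\ge q^2$ and $\beta\in[0,1)$,*
$$c\,\Gamma(\log q)^{-1/3}\le K(n,q,\beta)\le C\,\Gamma(\log q)^2.$$

**Theorem 2.2 (large updates).** *Fix $\theta\in(0,1)$, let $\tau=n$, and let $n$ be sufficiently large. There is $C$, depending only on $\theta$, such that:*

*(i) $K(n,q,0)\ge\lfloor n/2\rfloor$ for all $q\ge n^3$;*

*(ii) $K(n,q,1-2^{-q})\le Cn^{3/4}$ for all $q\ge C\log n$.*

The lower bounds apply even to step sizes chosen with knowledge of the entire future. The upper bounds come from explicit rules with $\alpha\le1$. Each of their steps needs one solution of (2) and at most one scalar search.

## 3. The Kernel Function and Its Properties

Write
$$g(t)=-\psi'(t)=\beta t^{-1}+\eta t^{-q}-t,\qquad H(t)=\psi''(t)=1+\beta t^{-2}+\eta qt^{-q-1},$$
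and $\omega=H(1)=2+\eta(q-1)$. Thus $\max\{2,\eta q\}\le\omega\le q+1$. In this section and the next, constants may depend on a fixed $c_0\in(0,\frac12]$.

**Lemma 3.1.**

*(a) The function $H\ge1$ is decreasing and log-convex. For $c_0/2\le t\le t'$,*
$$H(t)\le \exp\big(Cq(t'-t)\big)H(t'),\qquad H(t)-H(t')\le Cq\big(g(t)-g(t')\big).$$

*(b) $2H(\max\{t,1\})\psi(t)\le g(t)^2\le2H(\min\{t,1\})\psi(t)$.*

*(c) For $t\le1$, we have $\omega(1-t)\le g(t)\le H(t)(1-t)$, $\ \psi(t)\ge\frac\omega2(1-t)^2$ and $\eta t^{1-q}\le q(\psi(t)+1)$.*

*(d) For $t\ge1$, we have $t-1\le-g(t)\le\omega(t-1)$ and $\psi(t)\le(t-1)^2+\eta(t-1)$.*

*(e) $\psi(t)\ge\frac{t^2-1}2-\log t\ge\frac12(t-1)^2$. For $t\le t'$, we have $\psi(t')\le2\psi(t)+\omega(t'-t)^2$.*

*(f) If $\sigma\le1$ and $0<aH(\sigma)\le1$, then $G_a(t)=t+ag(t)$ fixes $1$ and has slope in $[1-aH(\sigma),1]$ on $[\sigma,\infty)$.*

*Proof.* A sum of log-convex functions is log-convex. Both inequalities in (a) follow by integrating $-H'(t)\le(q+1)H(t)/t$. Part (b) follows from $\frac12\psi'(t)^2=\int_1^t\psi''\psi'$.

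The last bound in (c) follows from $\psi(t)\ge-\frac12+\eta\frac{t^{1-q}-1}{q-1}$. The last bound in (d) follows from $\psi'(t)\le2(t-1)+\eta$. The other bounds in (c) and (d) come from integrating $H$.

For (e), use $\frac{t^{1-q}-1}{q-1}\ge-\log t$, and note that $(\sqrt\psi)'\le\sqrt{\omega/2}$ for $t\neq1$, by (b). Part (f) is immediate. □

In particular, (a) gives
$$-g(1+y)\ge c\,\omega y\qquad(0\le y\le C/q). \tag{3}$$

**Lemma 3.2.** *In the setting of Theorem 2.1, we have $\theta\le C/q$ and*
$$c\le\tilde v_i\le v_i^0\le\tilde v_i+C\theta,\qquad \Phi(v^0)\le C\omega.$$
*Every $v$ with $\Phi(v)\le\Phi(v^0)$ satisfies $\eta v_i^{1-q}\le Cq^2$. In the setting of Theorem 2.2, we have $\Phi(v^0)\le Cn$.*

*Proof.* For a small update, Lemma 3.1(e) gives $c\le\tilde v_i\le C$ and $\Phi(v^0)\le2\tau+C\omega n\theta^2$. Then apply Lemma 3.1(c). For a large update, the barrier term of (1) is decreasing, so $\Phi(v^0)\le n+C\|\tilde v\|^2\le Cn$. □

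## 4. Admissibility of a Step

Let $W=\operatorname{diag}\sqrt{x/s}$ and $\widetilde M=WMW$. Define
$$Q=(I-\widetilde M)(I+\widetilde M)^{-1},\qquad a=\alpha/2,\qquad d=a\,g(v),\qquad z=v+d.$$
Monotonicity gives $\|Q\|\le1$. The next lemma describes an inner iteration as the gradient step $v\mapsto z$ followed by a small *loss* $\ell$.

**Lemma 4.1.** *If $v\ge c_0e$ and $\|d\|\le c_0/4$, then $x^+,s^+>0$ and*
$$v^+=z-\ell,\qquad 0\le\ell_i\le C(Qd)_i^2,\qquad \|\ell\|_1\le C\|d\|^2,\qquad \|Q^+-Q\|\le C\|d\|.$$

*Proof.* The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_s=\widetilde Md_x$ and $d_x+d_s=g(v)$. Hence $d_x-d_s=Qg(v)$, and
$$x^+=\frac xv(z+Qd),\qquad s^+=\frac sv(z-Qd),\qquad (v^+)^2=z^2-(Qd)^2.$$
This proves all but the last claim.

Next, $\widetilde M^+=F\widetilde MF$ with $F=\operatorname{diag}\sqrt{(z+Qd)/(z-Qd)}$, so $\|F-I\|\le C\|d\|$. Put $R=(I+\widetilde M)^{-1}$ and $R'=(F^{-2}+\widetilde M)^{-1}$. Both have norm at most $C$, by monotonicity. The claim follows from
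$$Q=2R-I,\qquad Q^+=2F^{-1}R'F^{-1}-I,\qquad R'-R=R'(I-F^{-2})R. \qquad □$$

We record three consequences, valid when in addition $a\omega\le1$. First, $z_i\ge\min\{v_i,1\}$, so
$$\min\{v_i^+,1\}\ge\min\{v_i,1\}-\ell_i. \tag{4}$$
Second, if $\|\ell\|_1\le1/q$, then (4) and Lemma 3.1(a) give $g(v_i^+)\le C([g(v_i)]_++\omega/q)$. In that case
$$a\,g(v_i^+)\le C(\|d\|+1/q). \tag{5}$$
Third, convexity of $\psi$ gives
$$\Phi(v^+)\le\Phi(z)+C\|d\|^2\max_i[g(v_i^+)]_+. \tag{6}$$

The following descent criterion permits steps much longer than the reciprocal of $\max_iH(v_i)$.

**Lemma 4.2.** *There is a constant $\gamma_0>0$ with the following property. In the situation of Lemma 4.1, let $A\ge1$ and suppose that*

- *$a\omega\le\gamma_0$;*
- *$aH(v_i)\le A$ and $A\,a\,g(v_i^+)\le\gamma_0$ for all $i$;*
- *$aq(z_i-1)\le\gamma_0$ whenever $v_i<1$.*

*Then $\Phi(v^+)\le\Phi(v)-a\|g(v)\|^2/(8A)$.*

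*Proof.* Write $g_i=g(v_i)$ and $H_i=H(v_i)$. If $aH(\min\{v_i,1\})\le1$, then $z_i$ lies between $v_i$ and $1$, and $\psi(v_i)-\psi(z_i)\ge ag_i^2/2$.

Otherwise $v_i<1$ and $H_i>1/a\ge2\omega$, so $H_i\le Cqg_i$ by Lemma 3.1(a). Moving from $v_i$ to $v_i+g_i/H_i\le\min\{z_i,1\}$ lowers $\psi$ by at least $g_i^2/(2H_i)\ge cg_i/q$. If $z_i\le1$, the rest of the move lowers $\psi$ further. If $z_i>1$, Lemma 3.1(d) gives
$$\psi(z_i)\le ag_i(z_i-1+\eta)\le2\gamma_0g_i/q.$$
For small $\gamma_0$, the net decrease in either case is at least $g_i^2/(4H_i)\ge ag_i^2/(4A)$.

Thus $\Phi(z)\le\Phi(v)-a\|g(v)\|^2/(4A)$. The last term in (6) is at most $C\gamma_0a\|g(v)\|^2/A$. □

## 5. Analysis of the Algorithm

Sections 5.1–5.3 use the setting of Theorem 2.1, with arbitrary $\beta$. Choose $c_0\le\frac12$ so that Lemma 3.2 gives $v^0\ge2c_0e$. Every rule below is stopped as soon as $\Phi\le\tau$.

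### 5.1. Determining the step size

Put
$$m=q^{1/3}\log q,\qquad \kappa=m^{-2},\qquad N=\lfloor m\log^2q\rfloor.$$

**First phase.** We maintain a level $\sigma\le1$, initially $\sigma_0=\min\{1,\min_iv_i^0\}$. Set
$$\hat v=\max\{v,\sigma e\},\qquad u=\frac{g(\hat v)}{H(\sigma)},\qquad \xi=\frac{g(v)-g(\hat v)}{H(\sigma)}\ge0.$$
A step is specified by a number $h>0$ through
$$a=h/H(\sigma),\qquad d=h(u+\xi),\qquad \sigma^+=G_a(\sigma).$$
Let $\bar h=\min\{1/m,\ \kappa/\|\xi\|_1\}$. We take $h=\bar h$, with one exception. If $\|\xi\|_1<1$ and this choice would give $\|\xi^+\|_1>1$, we take an $h\in(0,\bar h)$ with $\|\xi^+\|_1=1$.

The phase ends when $\omega\sum_ka_k\ge C_1\log q$. The constant $C_1$ is fixed in Lemma 5.4.

**Second phase.** With $t=\min\{1,\min_iv_i\}$ and a small constant $\gamma>0$, take
$$a=\gamma\min\Big\{\frac1{H(t)},\ \frac1{\sqrt q\,\|g(v)\|}\Big\}. \tag{7}$$

In the first phase, coordinates that sink below the level receive the extra upward push $h\xi$. We will show that only $O(m)$ coordinates can be pushed back by more than they have lost. The second phase removes the surplus.

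### 5.2. The first phase

Lemmas 5.1–5.3 consider at most the first $N$ steps of the phase. Lemma 5.3 shows that these exhaust it.

**Lemma 5.1.** *These steps are well defined and admissible, with $v\ge c_0e$ and $\|u\|\le C$ throughout. Moreover,*
$$\sum_kh_k\le C\log q,\qquad \sum_k\|d^k\|\le C\log q,\qquad \sum_k\|\ell^k\|_1\le Cq^{-1/3}.$$

*Proof.* We use induction. Lemma 3.1(b) gives $\|u\|^2\le2\Phi(\hat v)/H(\sigma)\le2\Phi(v^0)/\omega\le C$. Hence
$$\|d\|\le Ch+\kappa\le C/m\qquad(0<h\le\bar h).$$
Lemma 4.1 applies for all these $h$, and the exceptional value of $h$ exists by continuity. The accumulated loss is at most $CN/m^2=o(1)$, so (4) keeps $v\ge c_0e$. Also $\sigma\le\sigma^+\le1$.

We now check Lemma 4.2. We have $a\omega\le1/m$. By Lemma 3.1(a),
$$H(v_i)\le(1+Cq\xi_i)H(\sigma), \tag{8}$$
so we may take $A=Cq\kappa\ge1$. If $v_i<1$, then
$$z_i\le G_a(\hat v_i)+h\xi_i\le1+\kappa, \tag{9}$$
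and $aq\kappa\le q/m^3=\log^{-3}q$.

It remains to bound $ag(v_i^+)$. If $\|\xi\|_1<1$, then $\|\xi^+\|_1\le1$, so $g(v_i^+)\le g(\sigma^+)+H(\sigma^+)\le2H(\sigma)$. If $\|\xi\|_1\ge1$, then $h\le\kappa$ and $\|\ell\|_1\le C\kappa^2\le1/q$, so (5) applies. In both cases $ag(v_i^+)\le C/m$, and $Aag(v_i^+)\le C\log^{-3}q$. The step is therefore admissible.

To bound $\sum h_k$, put $\rho=H(\sigma^+)/H(\sigma)\le1$. Then $g(\sigma^+)\le(1-h\rho)g(\sigma)$, and so
$$g(\sigma^+)H(\sigma^+)\le\rho(1-h\rho)\,g(\sigma)H(\sigma)\le(1-h)\,g(\sigma)H(\sigma).$$
By Lemma 3.2, this product starts below $Cq^5$. Once $\sum h_k\ge7\log q$, we have $1-\sigma\le1/q$. From then on $H(\sigma)\le C\omega$ and $a\omega\ge ch$, so the stopping rule gives $\sum h_k\le C\log q$. The other two sums follow from $\|d\|\le Ch+\kappa$ and $\|\ell\|_1\le C\|d\|/m$. □

Put $y^k=Q_ku^k$. Call a coordinate $i$ *heavy* if $\max_k|y_i^k|^2>m^2/(q\log q)$, and *light* otherwise. This distinction is used only in the analysis.

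**Lemma 5.2.** *There are at most $Cm$ heavy coordinates.*

*Proof.* Since $\sigma^+=G_a(\sigma)\le G_a(\hat v_i)=\hat v_i+hu_i$, we have
$$|\hat v_i^+-\hat v_i|\le|v_i^+-v_i|+[\sigma^+-\hat v_i]_+\le|v_i^+-v_i|+h|u_i|.$$
With $\rho$ as above,
$$u^+-u=(1-\rho)u^++\frac{g(\hat v^+)-g(\hat v)}{H(\sigma)}.$$
The function $g$ is $H(\sigma)$-Lipschitz on $[\sigma,\infty)$. Therefore
$$\|u^+-u\|\le C\big(\log(1/\rho)+h+\kappa\big).$$
The logarithms sum to at most $\log(H(\sigma_0)/\omega)\le C\log q$. Together with Lemmas 4.1 and 5.1, this gives $\sum_k\|y^{k+1}-y^k\|\le C\log q$. By Minkowski's inequality,
$$\Big(\sum_i\max_k|y_i^k|^2\Big)^{1/2}\le\|y^0\|+\sum_k\|y^{k+1}-y^k\|\le C\log q.$$
So at most $Cq\log^3q/m^2=Cm$ coordinates are heavy. □

**Lemma 5.3.** *The first phase has at most $Cm\log q$ steps. If $i$ is light and $v_i<\sigma$, then $z_i\le\sigma^+$.*

*Proof.* Fix $i$ and let $\delta=\sigma-v_i$. The definitions and Lemma 3.1(f) give
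$$\delta^+=\delta-h\xi_i+\ell_i\quad(\delta>0),\qquad \delta^+\le(1-h)\delta+\ell_i\quad(\delta\le0). \tag{10}$$
In the second case $\xi_i=0$. Initially $\delta_0\le0$.

*Light coordinates.* By Lemma 4.1,
$$\ell_i\le Ch^2y_i^2+Ch^2\|\xi\|^2\le h\nu+C\kappa^2,\qquad\text{where }\nu=\frac{Cm}{q\log q}.$$
Note that $h\nu\le1/q$ and $CN\kappa^2\le1/q$.

Given $k$, let $j\le k$ be the last index with $\xi_i^j\le\nu$, and put $\delta'=[\delta_j]_+$. At every step strictly between $j$ and $k$, the push $h\xi_i$ exceeds $h\nu$. Thus (10) gives $\delta_k\le\delta'+2/q$. Using Lemma 3.1(a), then log-convexity of $H$ with $\sigma_j\le\sigma_k$, and then (8), we obtain
$$\frac{H(v_i^k)}{H(\sigma_k)}\le C\frac{H(\sigma_k-\delta')}{H(\sigma_k)}\le C\frac{H(\sigma_j-\delta')}{H(\sigma_j)}\le C(1+q\nu)\le m.$$
Consequently $h\xi_i\le hm[\delta]_+\le[\delta]_+$ at every step. This proves the second assertion. It also gives $[\delta^+]_+\le[\delta]_+-h\xi_i+\ell_i$, whence
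$$\sum_kh_k\xi_i^k\le\sum_k\ell_i^k.$$

*Heavy coordinates.* Let $\bar\delta=\max\{\delta,-\kappa\}$. Since $h\xi_i\le\kappa$, (10) gives $\bar\delta^+\le\bar\delta-h\xi_i+\ell_i+h\kappa$. Hence
$$\sum_kh_k\xi_i^k\le\sum_k\ell_i^k+C\kappa\log q.$$

*Counting the steps.* Summing over all coordinates and using Lemmas 5.1 and 5.2,
$$\sum_kh_k\|\xi^k\|_1\le Cq^{-1/3}+Cm\kappa\log q\le C\kappa\,m\log q.$$
So at most $Cm\log q$ steps have $h\|\xi\|_1=\kappa$. By Lemma 5.1, at most $Cm\log q$ steps have $h=1/m$. Any other step ends with $\|\xi^+\|_1=1$, so the step after it, if there is one, has $h\|\xi\|_1=\kappa$. The total is at most $Cm\log q<N$. □

Let $\bar v_i=\max\{\tilde v_i,1\}$ and $\mathcal B=\prod_i[1,\bar v_i]$. Then $\Phi\le\tau$ on $\mathcal B$.

**Lemma 5.4.** *For a suitable $C_1$, if the first phase ends with $\Phi>\tau$, then*
$$\operatorname{dist}(v,\mathcal B)\le Cq^{-1/3},\qquad v\le\bar v+C\kappa e.$$

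*Proof.* Lemma 3.1(c) gives
$$\|[e-v^+]_+\|\le(1-a\omega)\|[e-v]_+\|+\|\ell\|_1,$$
and initially $\|[e-v^0]_+\|\le C$. For $C_1\ge1$, the final value is at most $Cq^{-1/3}$.

For the other side, let $\zeta_0=C\theta$ and $\zeta_{k+1}=(1-c_1a_k\omega)\zeta_k$. Here $c_1\le1$ is the constant of (3) on $[0,\zeta_0]$. Then $G_{a_k}(\bar v_i+\zeta_k)\le\bar v_i+\zeta_{k+1}$. Induction with Lemma 3.1(f), Lemma 5.3 and (9) yields
$$v_i^k\le\bar v_i+\zeta_k\quad(i\text{ light}),\qquad v_i^k\le\max\{\bar v_i+\zeta_k,1+\kappa\}\quad(i\text{ heavy}).$$
Take $C_1=1/c_1$. At the end of the phase $\sqrt n\,\zeta_k\le C/q$, so $\|[v-\bar v]_+\|\le C/q+C\sqrt m\,\kappa$. Both claims follow. □

### 5.3. Decrease of the proximity function in the second phase

**Lemma 5.5.** *The steps (7) are admissible, and at most $Cm$ of them are needed to reach $\Phi\le\tau$.*

*Proof.* Again consider at most $N$ steps. Each $z_i$ lies between $v_i$ and $1$, and $\|\ell\|_1\le C\gamma^2/q\le1/q$. Hence $v\ge c_0e$ and $\operatorname{dist}(v,\mathcal B)\le Cq^{-1/3}$ remain true, and $\max\{v_i,1\}$ never increases. By (5) and Lemma 4.2 with $A=1$, each step lowers $\Phi$ by at least $a\|g(v)\|^2/8$.

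Put $C_2=2+c_0^{-2}$. We distinguish three types of steps.

*Type 1: the second term attains the minimum in (7).* Then $\|g(v)\|\ge\omega/\sqrt q$. Convexity also gives $\Phi-\tau\le\|g(v)\|\operatorname{dist}(v,\mathcal B)$. The decrease is therefore at least
$$c\|g(v)\|/\sqrt q\ge cq^{-1/6}(\Phi-\tau+\omega/q).$$
Since $\Phi\le C\omega$, there are $O(q^{1/6}\log q)$ such steps.

*Type 2: $a=\gamma/H(t)$ and $H(t)\le C_2\omega$.* By (3), such a step lowers every $v_i>1+1/q$ by at least $c/q$. By Lemma 5.4, after $O(q\kappa)$ such steps every $v_i>1+1/q$ satisfies $v_i\le\tilde v_i-1/q$. From then on,
$$\sum_{v_i>1+1/q}\psi(v_i)\le\tau-c\omega/q^2.$$
This follows from (3) if the sum is nonempty, and is trivial otherwise. Lemma 3.1(a,b), applied to the remaining coordinates, now gives
$$\|g(v)\|^2\ge c\,\omega(\Phi-\tau+\omega/q^2).$$
Each further step of this type reduces the last bracket by a constant factor. So there are $O(q\kappa+\log q)=O(m)$ steps of Type 2.

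*Type 3: $a=\gamma/H(t)$ and $H(t)>C_2\omega$.* Then $\eta qt^{-q-1}\ge1$, and $g(t)\ge cH(t)/q$ by Lemma 3.1(a). For small $\gamma$,
$$t^+\ge G_a(t)-\|\ell\|_1\ge t+(c\gamma-C\gamma^2)/q\ge t+c/q.$$
Any other step lowers $t$ by at most $1/q$. By Lemma 3.2, $t$ starts at most $C\log q/q$ below the root of $\eta qt^{-q-1}=1$. Hence there are $O(\log q+m)$ steps of Type 3.

The total is $O(m)<N$. □

### 5.4. A step size for weights close to one

When $\eta$ is very small, $H$ stays bounded on an interval below $1$. The next lemma exploits this for both small and large updates. Its constants depend only on $c_0$ and $C_0$, and not on $\tau$.

**Lemma 5.6.** *Let $\tau\ge1$ and $\Phi(v^0)\le C_0\tau$, and suppose that $\Phi(v)\le\Phi(v^0)$ implies $v\ge c_0e$. Let $\sigma=1-D\in[c_0,1)$ satisfy $\eta q\sigma^{-q}\le1$ and $v^0\ge\sigma e$. Then $C\tau^{3/4}D^{-1/2}$ admissible steps suffice to reach $\Phi\le\tau$.*

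*Proof.* Here $\sigma$ is fixed, $H(\sigma)\le C$ and $\omega\le3$. Put $\xi=[g(v)-g(\sigma)e]_+$. We maintain $\|\xi\|_1\le\sqrt\tau$, which gives $\|g(v)\|\le C\sqrt\tau$ by Lemma 3.1(b). For a small constant $\gamma$, let
$$T_k=\frac D\tau+\sum_{j<k}a_j,\qquad \underline a=\frac{\gamma D}\tau,\qquad \bar a_k=\gamma\sqrt{\frac D\tau}\,\min\{\tau^{-1/4},\sqrt{T_k}\}\ge\underline a.$$
Take the largest $a_k\le\bar a_k$ for which $\|\xi^{k+1}\|_1\le\sqrt\tau$. Lemma 4.1 applies to every $a\le\bar a_k$, and $\|\ell\|_1\le Ca^2\tau$.

*The step is at least $\underline a$.* For $a=\underline a$ we have $\|\ell\|_1\le\underline aD$. A coordinate $v_i\le1-D/2$ has $g(v_i)\ge D$, so it does not decrease. Every other coordinate stays above $\sigma$, by (4). Thus $\xi^+\le\xi$, and $a_k\ge\underline a$.

*Descent.* If $z_i$ and $v_i$ lie on the same side of $1$, then $|z_i-1|\le(1-a)|v_i-1|$, so $\psi(z_i)\le(1-a)\psi(v_i)$. Otherwise $v_i<1<z_i$ and $\psi(z_i)\le Cd_i^2$. With (6), while $\Phi(v)>\tau$,
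$$\Phi(v^+)\le(1-a)\Phi(v)+Ca^2\tau^{3/2}\le\Phi(v)-a\tau/2.$$
Hence $T_k\le C$. Since $a_k\le T_k$, we also have
$$\sum_k\frac{a_k}{\sqrt{T_k}}\le3\sum_k\big(\sqrt{T_{k+1}}-\sqrt{T_k}\big)\le C.$$
So at most $C\tau^{3/4}D^{-1/2}$ steps have $a_k=\bar a_k$. Moreover, $E:=\sum_k\|\ell^k\|_1\le C\tau^{1/4}\sqrt D$.

*Coordinates that fall below $\sigma$.* Let $J$ be their number, and suppose $v_i^k<\sigma$. If this coordinate exceeded $1-D/2$ earlier, it has lost at least $D/2$. Otherwise it has lost at least $D\sum_{j<k}a_j$. In either case $\sum_{j<k}\ell_i^j\ge cDT_k$. Therefore
$$cDJ\le\sum_j\frac{\|\ell^j\|_1}{T_j}\le C\sqrt{D\tau}\sum_j\frac{a_j}{\sqrt{T_j}},\qquad\text{so}\qquad J\le C\sqrt{\tau/D}.$$

*The shortened steps.* For each of these $J$ coordinates, put $\delta=[\sigma+\underline a\sqrt\tau-v_i]_+$. If $\xi_i>0$, both $\delta$ and $d_i$ are at least $\underline a\xi_i$. Together with (4), this gives $\delta^+\le\delta-\underline a\xi_i+\ell_i$ in all cases. Since $\delta_0\le\underline a\sqrt\tau$,
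$$\underline a\sum_k\|\xi^k\|_1\le J\underline a\sqrt\tau+E.$$
A step with $a_k<\bar a_k$ ends with $\|\xi^{k+1}\|_1=\sqrt\tau$. The number of such steps is thus at most $1+J+E/(\underline a\sqrt\tau)\le C\tau^{3/4}D^{-1/2}$. □

## 6. Iteration Complexity

### 6.1. Inner iteration bound

*Proof of the upper bound in Theorem 2.1.* Lemmas 5.3 and 5.5 give $K\le Cq^{1/3}\log^2q$ for every $\beta$. It remains to treat $L\ge q^{1/3}$.

In this case $\omega\le3$ and $\Phi(v^0)\le C$. By Lemma 3.1(e), there is a constant $c_0\le\frac12$ such that $\Phi(v)\le\Phi(v^0)$ implies $v\ge c_0e$. Put
$$\sigma=\max\{c_0,(\eta q)^{1/q}\},\qquad D=1-\sigma\ge c\min\{1,L/q\}.$$

As long as $t=\min_iv_i<\sigma$, take $a=\gamma\min\{1/q,D^2\}/g(t)$ with a small constant $\gamma$. Since $g(t)\ge D$, Lemma 3.1(a) gives $aH(t)\le C\gamma$. At most $C/D^2$ coordinates lie below $\sigma$, so
$$\|g(v)\|^2\le C+Cg(t)^2/D^2\le Cg(t)^2/D^2.$$
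Thus $\|d\|\le C\gamma$ and $\|\ell\|_1\le ag(t)/2$. By Lemma 3.1(f), $t^+\ge t+ag(t)/2$. In particular $ag(v_i^+)\le\gamma$, and the step is admissible by Lemma 4.2 with $A=1$.

Initially $\sigma-t\le C\log q/q$, by Lemma 3.2. The number of these steps is therefore at most
$$C\Big(1+\frac1{qD^2}\Big)\log q\le C\Big(1+\frac q{L^2}\Big)\log q\le C\Gamma\log q,$$
where the last inequality uses $L^3\ge q$. Lemma 5.6 then finishes in $CD^{-1/2}\le C\Gamma$ steps. □

*Proof of Theorem 2.2(ii).* Let $\eta=2^{-q}$ and $\sigma=q^{1/q}/2\in[\frac12,\frac34]$, so that $\eta q\sigma^{-q}=1$. By Lemma 3.1(c), $\Phi(v)\le Cn$ implies $\eta v_i^{1-q}\le Cqn$. For $q\ge\log n$, this gives $v_i\ge c_0$. Applying these bounds to $\tilde v$, we get
$$\eta q(v_i^0)^{-q}\le Cq^2n(1-\theta)^{q/2}\le1\qquad(q\ge C\log n).$$
Hence $v^0\ge\sigma e$, and Lemma 5.6 applies with $\tau=n$ and $D\ge\frac14$. □

### 6.2. Total iteration bound

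The algorithm has $O(\theta^{-1}\log\frac n\epsilon)$ outer iterations, and the upper bounds hold in each of them.

**Corollary 6.1.** *In the setting of Theorem 2.1, the algorithm with the above step sizes needs*
$$O\Big(\Gamma(\log q)^2\sqrt n\,\log\frac n\epsilon\Big)$$
*iterations. In particular, $O(q^{1/3}(\log q)^2\sqrt n\log\frac n\epsilon)$ iterations suffice, uniformly in $\beta$. In the setting of Theorem 2.2(ii), $O(n^{3/4}\log\frac n\epsilon)$ iterations suffice, uniformly in $q$.*

## 7. Worst-Case Examples

We scale both examples so that $\mu=1$ after the update, and we work with $w=xs=v^2$. Put
$$p=\frac{q-1}2,\qquad r(w)=\beta+\eta w^{-p}-w,\qquad w_*=\eta^{1/p},\qquad S=\frac{3\log q}p.$$
The second equation in (2) becomes $s\Delta x+x\Delta s=r(w)$.

In both settings below, Lemmas 3.1(c) and 3.2 show that admissible iterates satisfy $\eta w_i^{-p}\le q^3$. Hence
$$w_i\ge w_*-S. \tag{11}$$
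Slightly higher up, the power term is negligible:
$$\eta w^{-p}\le(1+S)^{-p}\le q^{-2}\qquad(w\ge w_*+S). \tag{12}$$

In each example, the first $m$ coordinates form the *rungs* of a ladder above $w_*$, where $m$ is now an integer specified in the example. The other $n_0=n-m$ coordinates are identical and force the algorithm to move. By (11) and (12), a step can bring at most one new rung within reach of the power barrier.

### 7.1. Small updates

We prove the lower bound in Theorem 2.1. Choose a small constant $\gamma_1\le\frac18$, and then a constant $\gamma$ much smaller than $\gamma_1^2$. The constants $c,C$ below depend on neither. Let
$$m=\Big\lfloor\gamma\min\big\{(q/\log q)^{1/3},\ (q/L)^{1/2}\big\}\Big\rfloor.$$
It suffices to show that $K\ge m+1$.

If $m=0$, any starting point with $\tilde v>e$ and $\Phi(\tilde v)=\tau$ requires a step. So let $m\ge1$, and put $\zeta=\gamma/m^2$. Since $1-w_*\le L/p\le3\gamma^2/m^2$ and $mS\le7\gamma^3/m^2$, we have
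$$1-\zeta\le w_*-S,\qquad w_*+4mS\le1+\zeta. \tag{13}$$

**Example 7.1.** Define $t_*>1$ by $n_0\psi(t_*)=\tau$, and let $\tilde t=\max\{1,t_*-\theta/4\}$. Set
$$v_i^0=\sqrt{w_*+4iS}\quad(i\le m),\qquad v_j^0=t_0:=\frac{\tilde t}{\sqrt{1-\theta}}\quad(j>m),$$
$$M=\begin{pmatrix}I_m&(mn_0)^{-1/2}ee^T\\0&I_{n_0}\end{pmatrix},\qquad b=v^0-Mv^0.$$
The starting point is $x=s=v^0$. The matrix is upper triangular, with $\|M\|\le2$ and $x^TMx\ge\frac12\|x\|^2$.

**Proposition 7.2.** *In Example 7.1, $\Phi(\tilde v)\le\tau$, and every admissible sequence that completes the outer iteration has more than $m$ steps.*

*Proof.* *The starting point.* We have $t_*-1\le\sqrt{2\tau/n_0}\le C\theta$. Convexity therefore gives
$$n_0\psi(\tilde t)\le\tau\,\frac{\tilde t-1}{t_*-1}\le\tau-c.$$
Let $\mathcal I=[w_*+S,1+\zeta]$. By (12), (13) and Lemma 3.1(d), on $\mathcal I$ we have
$$|r'(w)|\le2,\qquad |r(w)|\le C\omega\zeta,\qquad \psi(\sqrt w)\le C\zeta. \tag{14}$$
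Since $\theta\le C/q$, the rung values $(1-\theta)w_i^0$ before the update also lie in $\mathcal I$. They contribute at most $Cm\zeta\le C\gamma$ to $\Phi(\tilde v)$. Thus $\Phi(\tilde v)\le\tau$.

*The identical coordinates.* For $j>m$, the $k$th iterate has $x_j=s_j=t_k$, where $t_{k+1}=t_k+\frac12\alpha_kg(t_k)$. We have $t_0\ge\tilde t+\theta/2\ge t_*+\theta/4$, whereas termination requires $t_k\le t_*$.

Put $\lambda_k=(t_k-t_{k+1})/\theta$, and let $k_*$ be the first index with $\lambda_0+\dots+\lambda_{k_*}\ge\gamma_1$. The sequence has at least $k_*+1$ steps. For $k\le k_*$ we have $t_k\ge1+\theta/8$, so (3) gives
$$\alpha_k\omega\le C\lambda_k. \tag{15}$$
Also $t_0\le1+C\theta$. Admissibility and Lemma 3.1(c) give $t_{k_*+1}\ge1-C\theta$. Hence $\sum_{k\le k_*}\lambda_k\le C$.

*The rungs.* The quantity $U=(s_i-x_i)/2$ is the same for all $i\le m$. It satisfies
$$U_0=0,\qquad U_{k+1}=U_k-\chi\lambda_k,\qquad \chi=\frac\theta2\sqrt{\frac{n_0}m}.$$
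Here $c/\sqrt m\le\chi\le C/\sqrt m$, and $|U_k|\le C\gamma_1$ for $k\le k_*$.

With $P=(x_i+s_i)/2$, we have $w_i=P^2-U^2$. The Newton equation reads $2P(P^+-P)-2U(U^+-U)=\alpha r(w_i)$. All rungs therefore move by the same scalar map, $w_i^{k+1}=F_k(w_i^k)$, where
$$F_k(w)=w+\alpha_kr(w)+\frac{\big(\frac12\alpha_kr(w)-U_k\chi\lambda_k\big)^2}{w+U_k^2}-\chi^2\lambda_k^2.$$
For $w\in\mathcal I$ and $k\le k_*$, (14) and (15) give $\alpha_k|r(w)|\le C\zeta\lambda_k\le C\gamma\chi\lambda_k$. The fraction is thus at most $C(\gamma+\gamma_1)^2\chi^2\lambda_k^2$, and its derivative in $w$ is at most $C\lambda_k^2$ in absolute value. Consequently, on $\mathcal I$,
$$F_k(w)\le w+\alpha_kr(w)-\tfrac12\chi^2\lambda_k^2,\qquad F_k'(w)\ge1-C\lambda_k. \tag{16}$$

We claim that for $k\le\min\{k_*,m-1\}$, the values $w_{k+1}^k<\dots<w_m^k$ lie in $\mathcal I$, with consecutive gaps at least
$$4S\prod_{j<k}(1-C\lambda_j)\ge2S.$$
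This holds for $k=0$. Suppose it holds for some $k<\min\{k_*,m-1\}$. The bound on the gaps carries over by (16), including the gap between rungs $k+1$ and $k+2$. Since $\alpha_k\le C\gamma_1\le\frac12$, the map $w\mapsto w+\alpha_kr(w)$ is nondecreasing on $\mathcal I$, so $F_k\le1+\zeta$ there. By (11), rung $k+1$ lands at or above $w_*-S$. Hence rungs $k+2,\dots,m$ land at or above $w_*+S$. This proves the claim.

*The count.* Suppose $k_*+1\le m$. Then the top rung lies in $\mathcal I$ for $k=0,\dots,k_*$. Summing (16) and using (11) and (13),
$$\frac{\chi^2}2\sum_{k\le k_*}\lambda_k^2\le w_m^0-w_m^{k_*+1}+C\zeta\sum_{k\le k_*}\lambda_k\le\frac{C\gamma}{m^2}.$$
By the Cauchy–Schwarz inequality, the left side is at least $\chi^2\gamma_1^2/(2m)\ge c\gamma_1^2/m^2$. This contradicts the choice of $\gamma$. □

This completes the proof of Theorem 2.1.

### 7.2. Large updates

We now prove Theorem 2.2(i). Here $\beta=0$ and $w_*=1$. Since $q\ge n^3$, we have $n^2S=o(1)$.

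**Example 7.3.** Let $m=\lfloor n/2\rfloor$, $M=\operatorname{diag}(0_m,I_{n_0})$ and $b=(e,0)$. Before the update, take
$$\tilde w_i=\tilde v_i^2=1+6iS\quad(i\le m),\qquad \tilde v_j=\tilde t\quad(j>m),$$
where $\tilde t>1$ is determined by $\Phi(\tilde v)=n$.

**Proposition 7.4.** *In Example 7.3, every admissible sequence that completes the outer iteration has at least $m$ steps.*

*Proof.* The rungs and the common value $t$ of the other scaled coordinates obey
$$w_i^+=(1-\alpha)w_i+\alpha w_i^{-p},\qquad t^+\ge(1-\alpha/2)t.$$
Suppose the iteration ends after $k_*<m$ steps. Let $\Pi_k=(1-\theta)^{-1}\prod_{j<k}(1-\alpha_j)$. We claim that for $k\le k_*$ and $k<i\le m$,
$$w_i^k\ge1+S,\qquad 0\le w_i^k-\Pi_k\tilde w_i\le kq^{-2}.$$

This holds for $k=0$. Suppose it holds for some $k<k_*$. Applying (11) and (12) to rung $k+1$ forces $\alpha_k<1$. The error estimate then carries over to iterate $k+1$ for all $i\ge k+1$. By (11),
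$$\Pi_{k+1}\tilde w_{k+1}\ge1-2S.$$
In particular $\Pi_{k+1}\ge1-8mS\ge\frac12$. For $i\ge k+2$ we get $w_i^{k+1}\ge1-2S+3S$, which proves the claim.

The rungs contribute at most $3m^2S=o(1)$ to $\Phi(\tilde v)$. Hence $\tilde t\ge\sqrt3$, and termination requires $t_{k_*}\le\tilde t(1+CmS)$. Since $(1-\alpha/2)^2\ge(1-\alpha)(1+\alpha^2/4)$, it follows that
$$\Pi_{k_*}\prod_{k<k_*}\Big(1+\frac{\alpha_k^2}4\Big)\le\frac{t_{k_*}^2}{\tilde t^{\,2}}\le1+CmS.$$
Together with $\Pi_{k_*}\ge1-8mS$, this gives $\sum\alpha_k^2\le CmS$. It also gives $\prod(1-\alpha_k)\le1-\theta/2$, so $\sum\alpha_k\ge\theta/2$. By the Cauchy–Schwarz inequality, $\theta^2/4\le Cm^2S=o(1)$, a contradiction. □

## 8. Conclusion

For the kernel function (1), large $q$ and $n\ge q^2$, we have determined the worst-case cost of a small update under the best admissible step sizes, up to powers of $\log q$. For every fixed $\beta<1$, the power of $q$ in the inner iteration bound of [2] can be lowered to $1/3$ and no further. The factor $(1-\beta)^{-2}$ can be removed, and weights extremely close to one reduce the cost.

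For large updates with $\tau=n$ and $q\ge n^3$, a proper convex combination is polynomially faster in the worst case than the pure power barrier. This comparison concerns very steep kernels and does not improve the known bound at $q=\frac12\log n$.

Our lower bounds apply to one outer iteration from a worst point of the neighborhood, which is the quantity estimated in [2, Lemma 6.1]. We have not shown that this cost can recur in every outer iteration of a single run. Whether an amortized analysis can improve Corollary 6.1 remains open, as does the optimality of the exponent $3/4$.
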